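# INWARD BOUNDARY CONDITIONS FOR NONLINEAR EQUATIONS IN SPACES WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

Let $C$ be a nonempty compact convex set in a real Hausdorff topological vector space $X$, and let $F$ be an upper semi-continuous multivalued mapping from $C$ into $X$ with compact convex values. We study the equation

$$0\in F(x),\qquad x\in C. \tag{*}$$

If $X$ is locally convex, (*) has a solution whenever $F$ satisfies the *inward boundary condition*: every continuous linear functional attaining its minimum over $C$ at a point $x$ is nonnegative somewhere on $F(x)$. This theorem goes back to Halpern and Bergman [9], Browder [3], Fan [7] and Halpern [8]. Hoàng Tụy [15, Theorem 6] proved it combinatorially, in a form that also covers compact subsets of $C$. Later versions, notably those of Park [12], relax the continuity of $F$ and the compactness of $C$. Like [9], they need sufficiently many continuous functionals, and so do not apply to spaces such as $L^p[0,1]$ with $0\le p<1$.

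The present paper removes all assumptions on the space and shows that the boundary condition has to change accordingly.

1) **In every Hausdorff topological vector space, (*) is solvable if the inward condition holds for all linear functionals, continuous or not** (Theorem 3). It even suffices to test the functionals that are continuous on one freely chosen locally convex subspace. The same is true of the version for compact subsets (Theorem 4), which thus contains Tụy's theorem. In particular, (*) is solvable if each $F(x)$ meets the cone of feasible directions of $C$ at $x$. In that case the values need only be closed and convex (Theorem 2).

2) **Continuous functionals alone do not suffice, and the cone cannot be replaced by its closure.** For a complete metrizable space, the theorem with the closed cone holds if and only if the dual separates points (Theorem 5).

To our knowledge both results are new. The special case of mappings of $C$ into itself is Schauder's problem in Kakutani's form, for which we claim no priority. Cauty published a solution of Schauder's problem in [4]; his survey [5] acknowledges an error there and describes a replacement, the theory of algebraic absolute neighbourhood retracts. We use none of these results. Moreover, the usual passage from self-mappings to inward mappings relies on projections, separation by continuous functionals, or convex neighbourhoods, and none of these is available here. Instead we cover $C$ by countably many closed sets on which $F$ is uniformly inward, construct a homological selection near each of them, and join the selections with summable errors. Unlike that of [15], the proof is not algorithmic.

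Several ideas are borrowed. Replacing mappings by chain mappings and applying the trace formula is the method of Lefschetz [11] and Cauty [5]. Filling a cycle mod 2 by pairs of points with the same image is a Borsuk–Ulam argument, used in a metric setting by Akopyan, Karasev and Volovikov [1]. Spreading summable errors over a countable cover follows Haver [10]. Building a compact convex set from small finite-dimensional pieces follows Roberts [13].

We use the following notation. The continuous dual of $X$ is $X^*$. A *0-neighbourhood* is an open balanced neighbourhood of $0$ in $X$, and $V^{(k)}=V+\dots+V$ ($k$ terms). For $x\in C$,

$$R_C(x)=\bigcup_{n\ge1}n(C-x),\qquad I_C(x)=\overline{R_C(x)}$$

are the cone of feasible directions and the tangent cone. A mapping $F$ is *upper semi-continuous* (u.s.c.) if, for every $x$ in its domain and every 0-neighbourhood $V$, we have $F(x')\subset F(x)+V$ for all $x'$ near $x$. The usual definition implies this one. An u.s.c. mapping with closed values has a closed graph. A mapping with compact values on a compact domain is u.s.c. exactly when its graph is compact.

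All chains and homology groups have coefficients in $\mathbb Z/2$. We write $\mathcal C(K)$ for the chain complex of a finite simplicial complex $K$, $\mathcal S(B)$ for the singular complex of a space $B$, and $|c|$ for the support of a singular chain. Both complexes are augmented by the empty simplex $\emptyset$ in degree $-1$, and *chain mappings* are required to fix $\emptyset$.

## §1. CHAINS IN A COMPACT CONVEX SET

### 1. Cycles of high dimension.

Without local convexity, a convex combination of many nearby points may lie far from all of them. The first lemma fills cycles of high dimension using only midpoints of pairs.

**Lemma 1.** *For every 0-neighbourhood $V$ there is an integer $N\ge1$ such that, for every $B\subset C$ and every $n>N$, the inclusion of $B$ in $B'=C\cap(B+V)$ induces the zero mapping $H_n(B)\to H_n(B')$.*

**Proof.** Cover $C$ by relatively open sets $O_1,\dots,O_N$ with $O_i-O_i\subset V$. Choose continuous functions $h_i:C\to[0,1]$, vanishing outside $O_i$, with $\max_i h_i\equiv1$. Then $h=(h_1,\dots,h_N)$ satisfies

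$$\|h(a)-h(b)\|_\infty<1\ \Longrightarrow\ a-b\in V. \tag{1.1}$$

Let $n>N$, and regard $h$ as a mapping into $\mathbb R^{n-1}$. By Thom's theorem [14], every mod 2 homology class is the image of the fundamental class of a closed smooth manifold. So it suffices to show that $\phi_*[M]=0$ in $H_n(B')$ for every closed smooth $n$-manifold $M$ and every continuous $\phi:M\to B$.

Give $M$ a Riemannian metric. For small $r>0$ the mapping $e(x,u)=(\exp_xu,\exp_x(-u))$ embeds the disc bundle $\{|u|\le r\}$ as a tubular neighbourhood of the diagonal in $M\times M$. Take $r$ so small that also

$$\phi(\exp_xu)-\phi(\exp_x(-u))\in V\qquad(|u|\le r). \tag{1.2}$$

Put $\tilde P=(M\times M)\setminus e(\{|u|<r\})$. The exchange of the two factors acts freely on $\tilde P$. The quotient $P$ is a compact $2n$-manifold whose boundary is the projectivized tangent bundle $\pi:\partial P\to M$.

Mappings $\tilde P\to\mathbb R^{n-1}$ that change sign under the exchange are the sections of a vector bundle over $P$. By the transversality theorem there is a smooth such mapping $g$ with

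$$\|g(x,x')-(h\phi(x)-h\phi(x'))\|_\infty<1,$$

having $0$ as a regular value both on $\tilde P$ and on $\partial\tilde P$. Its zeros form a compact $(n+1)$-manifold $Y\subset P$ with $\partial Y=Y\cap\partial P$.

Let $x$ be a regular value of $\pi|_{\partial Y}$. The restriction of $g$ to the sphere $\{|u|=r\}$ over $x$ is then an odd mapping $S^{n-1}\to\mathbb R^{n-1}$ with $0$ as a regular value. By the mod 2 form of the Borsuk–Ulam theorem, it has an odd number of antipodal pairs of zeros. Hence $\pi_*[\partial Y]=[M]$.

Now define $\psi\{x,x'\}=\frac12(\phi(x)+\phi(x'))$ on $Y$. By (1.1), $\psi$ maps $Y$ into $B'$. By (1.2), shrinking $u$ to $0$ gives a homotopy in $B'$ from $\psi|_{\partial Y}$ to $\phi\circ\pi|_{\partial Y}$. Therefore $\phi_*[M]=\psi_*[\partial Y]=0$ in $H_n(B')$. □

### 2. Selections by chain mappings.

The point of the next result is that $U'$ does not depend on the dimension of $K$.

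**Theorem 1.** *Let $A\subset C$ be nonempty and compact, let $G$ be an u.s.c. mapping from $A$ into $C$ with nonempty convex values, and let $U$ be a 0-neighbourhood. There is a 0-neighbourhood $U'$ with the following property. Let $K$ be any finite simplicial complex whose vertices are points of $C\cap(A+U')$, such that $v-w\in U'$ whenever $v,w$ belong to a common simplex. Then there is a chain mapping $\zeta:\mathcal C(K)\to\mathcal S(C)$ with*

$$|\zeta(\sigma)|\subset G(A\cap(v+U))+U\qquad(v\in\sigma\in K). \tag{1.3}$$

Two lemmas are needed.

**Lemma 2.** *Let $G$ be u.s.c. on a compact set $A\subset X$, and let $U,V$ be 0-neighbourhoods. There is a 0-neighbourhood $U_1\subset U$ such that for every $a\in A$ some $z\in A\cap(a+U)$ satisfies $G(A\cap(a+U_1))\subset G(z)+V$.*

**Proof.** For $z\in A$ choose a 0-neighbourhood $U_z\subset U$ with $G(A\cap(z+U_z^{(2)}))\subset G(z)+V$. Finitely many sets $z+U_z$ cover $A$. Let $U_1$ be the intersection of the corresponding $U_z$. □

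**Lemma 3.** *Let $k\ge1$, and let $K_0$ be a subcomplex of $K$ containing its $k$-skeleton. Let $B\subset B'$ be spaces such that $H_n(B)\to H_n(B')$ is zero for all $n\ge k$. Then every chain mapping $\zeta:\mathcal C(K_0)\to\mathcal S(B)$ extends to a chain mapping $\mathcal C(K)\to\mathcal S(B')$.*

**Proof.** Write $P=\mathcal C(K_0)$ and $Q=\mathcal C(K)$. If $c\in P_n$ bounds in $Q$, then $\zeta(c)$ bounds in $B'$. For $n<k$ this holds because $Q_{n+1}=P_{n+1}$, and for $n\ge k$ it holds by hypothesis.

Let $P'_n=\{q\in Q_n:\partial q\in P_{n-1}\}$, and choose a vector space complement $R_n$ of $P'_n$ in $Q_n$. Then $\partial R_{n+1}\subset P'_n$ and $\partial R_{n+1}\cap P_n=0$. Hence

$$Q_n=P_n\oplus T_n\oplus\partial R_{n+1}\oplus R_n\qquad\text{with }T_n\subset P'_n.$$

Put $\zeta=0$ on $R_n$ and on $\partial R_{n+1}$. For $q$ in a basis of $T_n$, let $\zeta(q)$ be a chain in $B'$ with boundary $\zeta(\partial q)$. The relation $\partial\zeta=\zeta\partial$ holds on each summand. □

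**Proof of Theorem 1.** We make the following choices, in this order:

- a 0-neighbourhood $U_0$ with $U_0^{(6)}\subset U$, and points $a_1,\dots,a_r\in A$ with $A\subset\bigcup_i(a_i+U_0)$;
- a 0-neighbourhood $V$ with $V^{(r+1)}\subset U$, and $k=N+1$, where $N$ is given by Lemma 1 for $V$;
- a 0-neighbourhood $V_1$ with $V_1^{(k+1)}\subset V$, and $U_1\subset U_0$ given by Lemma 2 for the pair $U_0,V_1$;
- a 0-neighbourhood $U'$ with $U'^{(3)}\subset U_1$.

For nonempty $S\subset\{1,\dots,r\}$ and $j\ge1$ put

$$D_i=G(A\cap(a_i+U_0^{(4)})),\qquad B(S,j)=C\cap\bigcap_{i\in S}(D_i+V^{(j)}).$$

Since $C\cap(B(S,j)+V)\subset B(S,j+1)$, Lemma 1 shows that the pair $B(S,j)\subset B(S,j+1)$ satisfies the hypothesis of Lemma 3.

Let $K$ be as in the statement. For a nonempty simplex $\sigma$ put $S(\sigma)=\{i:\sigma\subset a_i+U_0^{(2)}\}$. This set is nonempty because $U'^{(2)}\subset U_0$, and it can only grow when $\sigma$ is replaced by a face. We shall construct $\zeta$ so that

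$$|\zeta(\sigma)|\subset B\big(S(\sigma),\,r+2-\#S(\sigma)\big). \tag{1.4}$$

*The $k$-skeleton.* Order the vertices of $K$. For each vertex $v$ choose $a(v)\in A\cap(v+U')$ and $y(v)\in G(a(v))$. If $\dim\sigma\le k$, let $\zeta(\sigma)$ be the affine singular simplex with vertices $y(w)$, $w\in\sigma$, in the given order.

Fix $v\in\sigma$. All the points $a(w)$, $w\in\sigma$, lie in $a(v)+U_1$. So there is $z\in A\cap(a(v)+U_0)$ such that all the $y(w)$ lie in $G(z)+V_1$. As $G(z)$ is convex,

$$|\zeta(\sigma)|\subset G(z)+V_1^{(k+1)}\subset G(z)+V.$$

For $i\in S(\sigma)$ we have $z\in a_i+U_0^{(4)}$, and hence $G(z)\subset D_i$. Thus $|\zeta(\sigma)|\subset B(S(\sigma),1)$, which implies (1.4).

*The remaining simplices.* We use descending induction on $q=\#S(\sigma)$. Given $S$ with $q$ elements, let $K_S$ be the subcomplex of simplices $\sigma$ with $S(\sigma)\supset S$. Those of its simplices with $\dim\sigma\le k$ or $S(\sigma)\ne S$ form a subcomplex. On it $\zeta$ is already defined and takes values in $\mathcal S(B(S,r+1-q))$. Lemma 3 extends $\zeta$ to $K_S$, with values in $\mathcal S(B(S,r+2-q))$. The newly treated simplices all have $S(\sigma)=S$, so the extensions for different $S$ do not conflict. This gives (1.4).

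Finally, let $v\in\sigma$ and $i\in S(\sigma)$. Then $a_i+U_0^{(4)}\subset v+U$, so (1.4) implies (1.3). □

### 3. A trace argument.

**Lemma 4.** *Let $U$ be a 0-neighbourhood and $Q\subset C$ a finite set with $C\subset Q+U$. Let $K$ be the complex of all subsets of $Q$ whose pairwise differences lie in $U^{(3)}$. For every chain mapping $\vartheta:\mathcal C(K)\to\mathcal S(C)$ there are $\sigma\in K$, $x\in\sigma$ and $y\in|\vartheta(\sigma)|$ with $y-x\in U$.*

**Proof.** Choose $\kappa:C\to Q$ with $y-\kappa(y)\in U$ for all $y$. Let $\mathcal S'\subset\mathcal S(C)$ be generated by the singular simplices lying in some relatively open set $O$ with $O-O\subset U$. By the theorem on small chains, $\mathcal S'$ has the same homology as $\mathcal S(C)$, so it is acyclic.

Define a chain mapping $\mu:\mathcal S'\to\mathcal C(K)$ as follows. A singular simplex with vertices $y_0,\dots,y_n$ is sent to $\{\kappa(y_0),\dots,\kappa(y_n)\}$ if these points are distinct, and to $0$ otherwise.

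Since $K$ is finite, some iterate $\mathrm{Sd}^j$ of barycentric subdivision carries the image of $\vartheta$ into $\mathcal S'$. The endomorphism $\Theta=\mu\circ\mathrm{Sd}^j\circ\vartheta$ of $\mathcal C(K)$ factors through an acyclic complex. By Hopf's trace formula, its traces in all degrees add up to $0$ in $\mathbb Z/2$. The trace in degree $-1$ is $1$, so some nonempty simplex $\sigma$ occurs in $\Theta(\sigma)$. Subdivision does not enlarge supports, so some $y\in|\vartheta(\sigma)|$ has $x=\kappa(y)\in\sigma$. □

## §2. EQUATIONS IN TOPOLOGICAL VECTOR SPACES

### 1. The boundary condition in terms of feasible directions.

**Theorem 2.** *Let $C$ be a nonempty compact convex set in a Hausdorff topological vector space $X$. Let $F$ be an u.s.c. mapping from $C$ into $X$ with closed convex values, such that*

$$F(x)\cap R_C(x)\ne\emptyset\qquad\text{for every }x\in C. \tag{2.1}$$

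*Then the equation $0\in F(x)$ has a solution in $C$.*

Condition (2.1) gives no lower bound on the length of a feasible step, so we cannot tell in advance how many selections will have to be combined. The following lemma controls any number of them.

**Lemma 5.** *Let $F$ be u.s.c. on $C$ with nonempty convex values, and let $V$ be a 0-neighbourhood. There are 0-neighbourhoods $U_1,U_2,\dots$ such that for every $x\in C$ some $z\in C$ has the following property. For every $m$ and all points*

$$u_n\in F(C\cap(x+U_n))+U_n\qquad(1\le n\le m),$$

*we have $\mathrm{co}\{u_1,\dots,u_m\}\subset F(z)+V$.*

**Proof.** Put $V_0=U_0=V$, and choose 0-neighbourhoods $V_n$ with $V_n^{(4)}\subset V_{n-1}$. Lemma 2 gives successively $U_n\subset U_{n-1}\cap V_n$ such that every $x\in C$ has a point $z_n\in C\cap(x+U_{n-1})$ with $F(C\cap(x+U_n))\subset F(z_n)+V_n$. Consequently

$$u_n\in F(z_n)+V_n^{(2)},\qquad F(z_{n+1})\subset F(z_n)+V_n.$$

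We show by descending induction that $\mathrm{co}\{u_n,\dots,u_m\}\subset F(z_n)+V_{n-1}$. This is clear for $n=m$. If it holds for $n+1$, then $u_n$ and $\mathrm{co}\{u_{n+1},\dots,u_m\}$ both lie in $F(z_n)+V_n^{(2)}$. A convex combination of two points of this set lies in $F(z_n)+V_n^{(4)}\subset F(z_n)+V_{n-1}$. It remains to take $z=z_1$. □

**Proof of Theorem 2.** Since $C$ is compact and $F$ has a closed graph, it is enough to find, for every 0-neighbourhood $V$, a point $z\in C$ with $0\in F(z)+V^{(2)}$. Fix $V$ and take the $U_n$ of Lemma 5.

I. *Covering of $C$.* For $n\ge1$ put

$$G_n(x)=\{y\in C:n(y-x)\in F(x)\},\qquad A_n=\{x\in C:G_n(x)\neq\emptyset\}.$$

The graph of $G_n$ is closed in $C\times C$. So $A_n$ is compact, and $G_n$ is u.s.c. on $A_n$ with nonempty convex values. By (2.1), $C=\bigcup_nA_n$. Indices with $A_n=\emptyset$ are ignored from now on.

Choose 0-neighbourhoods $W_n$ with $nW_n^{(3)}\subset U_n$. Let $W_n'$ be the 0-neighbourhood given by Theorem 1 for $A_n,G_n,W_n$. The open sets $A_n+W'_n$ cover $C$, so there is $m$ such that those with $n\le m$ already do. Now choose a 0-neighbourhood $U$ with

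$$mU\subset V,\qquad U^{(3)}\subset W_n\cap W'_n\quad(n\le m),$$

and form a complex $K$ as in Lemma 4.

Give each vertex $v$ of $K$ a label $n\le m$ such that $v\in A_n+W'_n$. Let $K_n$ consist of the simplices all of whose vertices have label $n$. Theorem 1 yields chain mappings $\zeta_n:\mathcal C(K_n)\to\mathcal S(C)$ with

$$|\zeta_n(\tau)|\subset G_n(A_n\cap(v+W_n))+W_n\qquad(v\in\tau\in K_n). \tag{2.2}$$

II. *Joining the selections.* For singular simplices $\alpha:\Delta^p\to C$ and $\beta:\Delta^q\to C$, define $\alpha*\beta:\Delta^{p+q+1}\to C$ by

$$(\alpha*\beta)((1-t)a,\,tb)=(1-t)\alpha(a)+t\beta(b)\qquad(a\in\Delta^p,\ b\in\Delta^q,\ 0\le t\le1).$$

This is continuous, since $\Delta^{p+q+1}$ is a quotient of $\Delta^p\times\Delta^q\times[0,1]$. Let $\emptyset$ act as a unit and extend bilinearly. The resulting product is associative and satisfies

$$\partial(\alpha*\beta)=\partial\alpha*\beta+\alpha*\partial\beta.$$

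For $\sigma\in K$ let $\sigma_n$ be its face, possibly empty, formed by the vertices with label $n$. By the last formula,

$$\vartheta(\sigma)=\zeta_1(\sigma_1)*\dots*\zeta_m(\sigma_m)$$

defines a chain mapping $\mathcal C(K)\to\mathcal S(C)$.

III. *An approximate solution.* Lemma 4 gives $\sigma$, $x\in\sigma$ and $y\in|\vartheta(\sigma)|$ with $y-x\in U$. By the definition of $\vartheta$, the point $y$ is a convex combination $\sum t_ny_n$, taken over the labels $n$ present in $\sigma$, with $y_n\in|\zeta_n(\sigma_n)|$.

The vertices of $\sigma_n$ lie in $x+U^{(3)}\subset x+W_n$. So by (2.2), $y_n\in G_n(a_n)+W_n$ for some $a_n\in A_n\cap(x+W_n^{(2)})$. Hence

$$u_n:=n(y_n-x)\in F(a_n)+nW_n^{(3)}\subset F(C\cap(x+U_n))+U_n .$$

For the other $n\le m$ take $t_n=0$ and any $u_n\in F(x)$. Put $s=\sum t_n/n$, so that $s\ge1/m$. By Lemma 5,

$$\frac{y-x}{s}=\sum_n\frac{t_n}{ns}\,u_n\in F(z)+V$$

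for some $z\in C$. The left side also lies in $mU\subset V$. Therefore $0\in F(z)+V^{(2)}$. □

### 2. The boundary condition in terms of normals.

Fix a linear subspace $Z$ of $X$, with a locally convex topology for which the inclusion $Z\to X$ is continuous. The choice $Z=\{0\}$ is always possible. We may take $Z=X$ if $X$ is locally convex, and $Z=L^1[0,1]$ if $X=L^p[0,1]$ with $0\le p<1$.

**Definition.** For $x\in C$, let $N_C^Z(x)$ be the set of linear functionals $\ell$ on $X$ whose restriction to $Z$ is continuous and which satisfy $\ell(u-x)\ge0$ for all $u\in C$. A mapping $F$ is *$Z$-inward at $x$* if $F(x)\neq\emptyset$ and

$$\sup_{u\in F(x)}\ell(u)\ge0\qquad\text{for every }\ell\in N^Z_C(x). \tag{2.3}$$

For $Z=\{0\}$ the test involves all normals, continuous or not. For $Z=X$ locally convex and $F(x)$ compact, (2.3) is the inward boundary condition of [15]. In general, (2.3) holds whenever $F(x)$ meets $R_C(x)+W$ for every neighbourhood $W$ of $0$ in $Z$.

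**Theorem 3.** *Let $C$ be a nonempty compact convex set in a Hausdorff topological vector space $X$, and let $Z$ be as above. Let $F$ be an u.s.c. mapping from $C$ into $X$ with compact convex values, which is $Z$-inward at every point of $C$. Then the equation $0\in F(x)$ has a solution in $C$.*

**Proof.** Put

$$B(x)=(C-C)+[0,1]F(x)-[0,1]F(x).$$

This set is convex and symmetric, and it contains $C-C$ and $F(x)$. The graph of $B$ is compact, so $B(C)$ is bounded.

Given a 0-neighbourhood $V$, choose $\varepsilon>0$ with $\varepsilon B(C)\subset V$, and a convex symmetric neighbourhood $W$ of $0$ in $Z$ with $W\subset V$. We claim that

$$(F(x)+\varepsilon B(x)+W)\cap R_C(x)\ne\emptyset\qquad\text{for every }x\in C. \tag{2.4}$$

Suppose (2.4) fails at $x$. The convex symmetric set $P=\varepsilon B(x)+W$ is absorbing in its linear span $Y$, and $Y$ contains $Z$, $F(x)$ and $R_C(x)$. Two disjoint convex sets in a real vector space, one of which has an internal point, can be separated by a nonzero linear functional [6, Ch. V, §1]. So there is a linear $\ell\ne0$ on $Y$ with

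$$\sup\ell(F(x))+\sup\ell(P)\le\inf\ell(R_C(x)).$$

As $R_C(x)$ is a cone, the right side equals $0$. The number $c=\sup\ell(P)$ is therefore finite, and it is positive because $P$ is absorbing. In particular $\ell$ is bounded on $W$, hence continuous on $Z$. Any linear extension of $\ell$ to $X$ belongs to $N_C^Z(x)$, while $\sup\ell(F(x))\le-c<0$. This contradicts (2.3) and proves (2.4).

The mapping $x\mapsto F(x)+\varepsilon B(x)$ has a compact graph and convex values. Hence $x\mapsto F(x)+\varepsilon B(x)+\overline W$, with the closure taken in $X$, is u.s.c. with closed convex values. By (2.4) and Theorem 2 it has a zero. Since $\overline W\subset V^{(2)}$, we obtain $0\in F(C)+V^{(3)}$. As $V$ is arbitrary and $F(C)$ is compact, $0\in F(C)$. □

### 3. Equations in a compact subset.

**Theorem 4.** *Let $X,C,Z$ be as in Theorem 3. Let $\Omega\subset C$ be compact, and let $\Omega_0\subset\Omega$ be open relative to $C$. Let $F$ and $G$ be u.s.c. mappings into $X$, defined on $\Omega$ and on $C$ respectively, with compact convex (possibly empty) values. Assume that:*

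*a) $F$ is $Z$-inward at every point of $\Omega_0$;*

*b) at every $x\in C\setminus\Omega$, $G$ is $Z$-inward and $0\notin G(x)$;*

*c) at every point of $\Omega\setminus\Omega_0$, at least one of $F,G$ is $Z$-inward.*

*Then there is a point $\bar x$ such that:*

*1) either $\bar x\in\Omega_0$ and $0\in F(\bar x)$;*

*2) or $\bar x\in\Omega\setminus\Omega_0$ and $0\in\mathrm{co}(F(\bar x)\cup G(\bar x))$.*

**Proof.** We glue the two mappings as in [15]. Let $H=F$ on $\Omega_0$, $H=\mathrm{co}(F\cup G)$ on $\Omega\setminus\Omega_0$, and $H=G$ on $C\setminus\Omega$. The graph of $H$ is the union of three compact sets: the graph of $F$, the graph of $G$ over $C\setminus\Omega_0$, and

$$\{(x,\theta u+(1-\theta)w):x\in\Omega\setminus\Omega_0,\ u\in F(x),\ w\in G(x),\ 0\le\theta\le1\}.$$

The values of $H$ are convex, and $H$ is $Z$-inward everywhere. By Theorem 3 it has a zero, which lies in $\Omega$ by b). □

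**Remark.** Theorem 6 of [15] is the case where $X$ is locally convex, $Z=X$, and $\Omega_0$ is the interior of $\Omega$ in $X$. Indeed, off the algebraic boundary of $C$ the only normal is $0$, so any mapping with a nonempty value is $Z$-inward there. On the algebraic boundary, [15] assumes that $G$ is inward.

### 4. Continuous normals do not suffice.

**Theorem 5.** *For a complete metrizable topological vector space $X$ the following are equivalent:*

*a) $X^*$ separates the points of $X$;*

*b) for every nonempty compact convex $C\subset X$, every u.s.c. mapping $F$ from $C$ into $X$ with compact convex values, such that $F(x)\cap I_C(x)\ne\emptyset$ for all $x\in C$, has a zero.*

*More precisely, if $v\in X$ is annihilated by $X^*$, there is a continuous affine image $C\subset X$ of the Hilbert cube such that $v\in I_C(x)$ for every $x\in C$.*

**Proof.** The implication a) ⇒ b) is known [9], [12]. It also follows from Theorem 3, applied to $X$ with its weak topology and $Z=X$. For the converse it suffices to prove the last assertion and take $F(x)\equiv\{v\}$ with $v\ne0$.

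Let $(V_k)$ be a base of 0-neighbourhoods with $V_{k+1}^{(2)}\subset V_k$. The set $\mathrm{co}\,V_k$ is open and convex. It contains $-2v$, since otherwise the Hahn–Banach theorem would give a continuous functional not vanishing at $v$. Write $-2v$ as a finite convex combination $\sum_i\theta_{ki}e_{ki}$ with $e_{ki}\in V_k$, and put $w_{ki}=v+e_{ki}$. Then

$$w_{ki}\in v+V_k,\qquad\sum_i\theta_{ki}w_{ki}=-v. \tag{2.5}$$

Choose $\varepsilon_k>0$ so small that $\varepsilon_k\sum_it_iw_{ki}\in V_k$ for all $t_i\in[0,1]$. By completeness, the series

$$\Phi(t)=\sum_k\varepsilon_k\sum_it_{ki}w_{ki}\qquad(0\le t_{ki}\le1)$$

converges uniformly. It defines a continuous affine mapping on the Hilbert cube, and we let $C$ be its image.

Take $x=\Phi(t)$. Suppose first that for some $k$ all the $t_{ki}$ equal $1$. Replacing them by $1-\theta_{ki}$ and using (2.5), we get $x+\varepsilon_kv\in C$, so $v\in R_C(x)$.

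Otherwise, for every $k$ there is $i(k)$ with $t_{k,i(k)}<1$. That coordinate can be increased, so $w_{k,i(k)}\in R_C(x)$. By (2.5) these vectors converge to $v$, and hence $v\in I_C(x)$. □

**Corollary.** *Let $0\le p<1$. For every nonzero $v\in L^p[0,1]$ there is a nonempty compact convex set $C\subset L^p[0,1]$ on which the fixed point free translation $f(x)=x+v$ is weakly inward, that is, $f(x)\in x+I_C(x)$ for all $x\in C$.*

**Proof.** The dual of $L^p[0,1]$ is $\{0\}$. □

By Theorem 2, every continuous self-mapping of this set $C$ has a fixed point. The failure is thus due to the boundary condition alone.

## §3. SOME APPLICATIONS

Throughout this section $X,C,Z$ are as in Theorem 3.

### 1. Inward and outward mappings.

**Theorem 6.** *Let $T$ be an u.s.c. mapping from $C$ into $X$ with compact convex values.*

*1) If $x\mapsto T(x)-x$ is $Z$-inward at every point of $C$, then $T$ has a fixed point.*

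*2) If $x\mapsto x-T(x)$ is $Z$-inward at every point of $C$, then $T$ has a fixed point and $C\subset T(C)$.*

**Proof.** The fixed points are given by Theorem 3. In case 2), let $y\in C$. For $\ell\in N^Z_C(x)$ and $u\in T(x)$ we have

$$\ell(y-u)=\ell(y-x)+\ell(x-u)\ge\ell(x-u).$$

So $x\mapsto y-T(x)$ is $Z$-inward everywhere, and Theorem 3 gives $y\in T(C)$. □

### 2. A continuum of solutions.

When $G$ is inward everywhere and its zeros lie in $\Omega_0$, the point in Theorem 4 can be reached from a zero of $G$ along a connected set of solutions. This extends Browder's continuation theorem [2]; the proof uses the classical device of an Urysohn function.

**Theorem 7.** *Let $\Omega_0\subset\Omega\subset C$ be as in Theorem 4. Let $F$ on $\Omega$ and $G$ on $C$ be u.s.c. mappings into $X$ with nonempty compact convex values. Assume that $F$ is $Z$-inward on $\Omega_0$, that $G$ is $Z$-inward on $C$, and that all zeros of $G$ lie in $\Omega_0$. Then*

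$$\Sigma=\{(x,\theta)\in\Omega\times[0,1]:0\in\theta F(x)+(1-\theta)G(x)\}$$

*has a connected subset meeting both $E_0=C\times\{0\}$ and $E_1=(C\times\{1\})\cup((C\setminus\Omega_0)\times[0,1])$.*

**Proof.** Suppose not. Since $\Sigma$ is compact Hausdorff, it then splits into disjoint compact sets $\Sigma_0\supset\Sigma\cap E_0$ and $\Sigma_1\supset\Sigma\cap E_1$. Choose a continuous $\varphi:C\times[0,1]\to[0,1]$ equal to $1$ on $\Sigma_0$ and to $0$ on $\Sigma_1\cup E_1$. Writing $\varphi$ for $\varphi(x,\theta)$, put

$$H(x,\theta)=\big(\varphi F(x)+(1-\varphi)G(x)\big)\times\{\varphi-\theta\},$$

where the term $\varphi F(x)$ is omitted if $x\notin\Omega_0$. This mapping has a compact graph and convex values.

A normal of $C\times[0,1]$ at $(x,\theta)$, continuous on $Z\times\mathbb R$, is a pair $(\ell,c)$ with $\ell\in N^Z_C(x)$ and $c(\theta'-\theta)\ge0$ for all $\theta'\in[0,1]$. Hence $H$ is $(Z\times\mathbb R)$-inward everywhere, and by Theorem 3 it has a zero $(x,\theta)$. There $\theta=\varphi(x,\theta)$.

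We have $x\in\Omega_0$: for $\theta>0$ this follows from the choice of $\varphi$, and for $\theta=0$ from $0\in G(x)$. So $(x,\theta)\in\Sigma$. If this point lies in $\Sigma_0$, then $\theta=1$ and it lies in $\Sigma_1$. If it lies in $\Sigma_1$, then $\theta=0$ and it lies in $\Sigma_0$. Both cases are impossible. □

## REFERENCES

[1] Akopyan, A., Karasev, R., Volovikov, A. *Borsuk–Ulam type theorems for metric spaces.* arXiv:1209.1249.

[2] Browder, F. E. *On continuity of fixed points under deformations of continuous mappings.* Summa Brasil. Math. 4 (1960), 183–191.

[3] Browder, F. E. *The fixed point theory of multi-valued mappings in topological vector spaces.* Math. Ann. 177 (1968), 283–301.

[4] Cauty, R. *Solution du problème de point fixe de Schauder.* Fund. Math. 170 (2001), 231–246.

[5] Cauty, R. *Points fixes des applications compactes dans les espaces ULC.* arXiv:1010.2401.

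[6] Dunford, N., Schwartz, J. T. *Linear operators, Part I.* Interscience, New York, 1958.

[7] Fan, K. *Extensions of two fixed point theorems of F. E. Browder.* Math. Z. 112 (1969), 234–240.

[8] Halpern, B. *Fixed point theorems for set-valued maps in infinite dimensional spaces.* Math. Ann. 189 (1970), 87–98.

[9] Halpern, B., Bergman, G. *A fixed-point theorem for inward and outward maps.* Trans. Amer. Math. Soc. 130 (1968), 353–358.

[10] Haver, W. E. *Locally contractible spaces that are absolute neighborhood retracts.* Proc. Amer. Math. Soc. 40 (1973), 280–284.

[11] Lefschetz, S. *Algebraic topology.* Amer. Math. Soc. Colloq. Publ. 27, New York, 1942.

[12] Park, S. *Fixed point theory of multifunctions in topological vector spaces, I, II.* J. Korean Math. Soc. 29 (1992), 191–208; 30 (1993), 413–431.

[13] Roberts, J. W. *A compact convex set with no extreme points.* Studia Math. 60 (1977), 255–266.

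[14] Thom, R. *Quelques propriétés globales des variétés différentiables.* Comment. Math. Helv. 28 (1954), 17–86.

[15] Tụy, H. *Combinatorial method for solving nonlinear equations in finite-dimensional and infinite-dimensional spaces.* Acta Math. Vietnam. 4 (1979), no. 2.
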